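# The Query Complexity of Local Lipschitz Optimization on the Boolean Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification-based optimization solves *Local Lipschitz* problems with polynomially many evaluations, provided that its classifiers meet certain conditions. This paper asks how many evaluations these problems need without such conditions. On $\{0,1\}^n$ the answer depends on the factor $\kappa>1$ up to which the objective value determines the distance to the optimum. We prove that every algorithm needs $B(\kappa)^n/(2n+2)$ evaluations, where

$$B(\kappa)=1+\max_{u>1}\frac{(u^{\kappa-1}-1)^2}{u^{2\kappa}-1}.$$

We then give an algorithm that uses $B(\kappa)^{n+o(n)}$ evaluations for every sufficiently large fixed $\kappa$. Its exponent is also asymptotically optimal as $\kappa\to1$, where $\ln B(\kappa)\sim0.1619\ldots(\kappa-1)^2$. Polynomially many evaluations suffice if and only if $\kappa=1+O(\sqrt{(\ln n)/n})$.

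## Introduction

A derivative-free method learns about its objective only through evaluations, so any guarantee for it must relate objective values to the position of the optimum. A common assumption places the objective between two powers of the distance to the optimum. Yu, Qian, and Hu (2016) call this the *Local Lipschitz* condition. They bound the cost of classification-based optimization on such functions by a polynomial, including on $\{0,1\}^n$, under conditions on the error-target dependence and the shrinking rate of the classifiers. Han et al. (2025) question the first condition and propose another. Neither work determines how hard the function class itself is.

Several lines of research come close to this question. When the two bounds coincide, the problem is OneMax, which takes $\Theta(n/\log n)$ queries (Erdős and Rényi 1963). Bounds of the same order give near-optimality dimension zero (Valko, Carpentier, and Munos 2013), but the dependence on $n$ is then hidden in a packing constant. Search with approximate distances has been studied for doubling measures (Kazemi et al. 2018) and for general metric spaces (Moran and Nesterova 2025). For a searcher who pays for travel in $\mathbb R^n$, Cabello and Giannopoulos (2024) obtain exponential upper and lower bounds with different bases. To our knowledge, the exponential rate on the Boolean cube was not known for any $\kappa>1$.

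The usual lower bound technique hides a uniformly random optimum behind answers that concentration of measure keeps valid (e.g., Singer and Vondrák 2015). On the cube this produces a flat plateau, which turns out not to be the hardest landscape. Our contributions are as follows.

- We prove the lower bound $B(\kappa)^n/(2n+2)$ for all $n$ and $\kappa$. The hard functions have two funnels, a true one around the optimum and a decoy around a known point.
- We prove that the base $B(\kappa)$ is exact for all large $\kappa$, and that its logarithm is asymptotically exact as $\kappa\to1$. For every $\kappa$, its logarithm is correct up to a constant factor. The main tool builds a query bit by bit, close to one random candidate and far from another.

The following sections give the background, the results, the algorithm and the conclusion. All proofs are in the appendix.

## Background

Let $X=\{0,1\}^n$, with Hamming distance $d$. We identify strings with subsets of $\{1,\dots,n\}$ and write $|x|$ for the number of ones. Let $h(a)$ and $D(a\|b)$ denote the entropy and the KL divergence of Bernoulli distributions, in nats.

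**DEFINITION 1** (Local Lipschitz; Yu, Qian, and Hu 2016)
*A function $f:X\to\mathbb R$ with minimizer $x^*$ is Local Lipschitz with positive parameters $\beta_1,L_1,\beta_2,L_2$ if, for all $x$,*
$$L_2\,d(x,x^*)^{\beta_2}\le f(x)-f(x^*)\le L_1\,d(x,x^*)^{\beta_1}.$$

The class is empty if $L_1<L_2$, and for large $n$ if $\beta_1<\beta_2$. If $L_1\ge L_2$ and $\beta_1>\beta_2$, it contains $\min\{L_1d(x,x^*)^{\beta_1},L_2n^{\beta_2}\}$ for every $x^*$. These functions are constant outside a ball of radius $o(n)$, so they require $2^{n-o(n)}$ evaluations. We therefore fix $\beta_1=\beta_2=\beta$ and define the *distortion*
$$\kappa=(L_1/L_2)^{1/\beta}=1+\eta,\qquad \eta>0.$$
The condition then says that $g=((f-f(x^*))/L_2)^{1/\beta}$ satisfies $d(x,x^*)\le g(x)\le\kappa\,d(x,x^*)$.

**DEFINITION 2** (Query Complexity of the Class)
*$N(n,\kappa)$ is the least number of evaluations with which some randomized algorithm evaluates $x^*$ with probability at least $1/2$, for every $f$ in the class. The algorithm knows $\beta,L_1,L_2$, but not $f(x^*)$.*

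This is the best worst-case $(\epsilon,\delta)$-query complexity for $\epsilon<L_2$ and $\delta=1/2$. Computation between evaluations is not counted.

## Theoretical Study

Write $E(\kappa)=\ln B(\kappa)$. This function is continuous and increasing, and
$$E(1+\eta)=c_*\eta^2+O(\eta^3),\qquad c_*=\max_{\lambda>0}\frac{\lambda^2}{e^{2\lambda}-1}=0.1619\ldots$$

We begin with the lower bound.

**THEOREM 1**
*For all $n$ and all $\kappa>1$, $N(n,\kappa)\ge B(\kappa)^n/(2n+2)$.*

The hard functions are given by
$$g(x)=\min\{|x|+|x^*|,\ \kappa\,d(x,x^*)\},$$
where the bits of $x^*$ are biased towards zero. Until a query overlaps $x^*$ unusually well, the algorithm sees only a slope leading to the all-zero string.

For comparison, the plateau construction answers $\kappa n/(\kappa+1)$ whenever this is permitted, and gives the exponent $\ln2-h(1/(\kappa+1))$. At $\kappa=3$ its base is about $1.140$, while $B(3)=2/\sqrt3\approx1.155$. As $\eta\to0$ it gives the constant $1/8$ in place of $c_*$.

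Our main result is that no landscape is exponentially harder than the decoy when $\kappa$ is large.

**THEOREM 2**
*There is an absolute constant $\kappa_0$ such that, for every fixed $\kappa\ge\kappa_0$,*
$$N(n,\kappa)=B(\kappa)^{\,n+o(n)}.$$

At the other end of the range, $c_*$ is the correct constant.

**THEOREM 3**
*There are absolute constants $\eta_0,C>0$ such that, for every fixed $\eta\le\eta_0$,*
$$\limsup_{n\to\infty}\tfrac1n\ln N(n,1+\eta)\le(1+C\eta)\,E(1+\eta).$$

The next bound is coarser, but it allows $\kappa$ to vary with $n$.

**THEOREM 4**
*There is a constant $C$, depending only on $\beta$, such that $N(n,\kappa)\le n^CB(\kappa)^{Cn}$ for all $n\ge2$ and $\kappa>1$.*

Together with Theorem 1, it locates the boundary of polynomial solvability.

**COROLLARY 1**
*$N(n,\kappa_n)$ is polynomially bounded if and only if $\kappa_n=1+O(\sqrt{(\ln n)/n})$.*

The polynomial guarantee of Yu, Qian, and Hu (2016, Corollary 1) is conditional, and our result shows how strong its conditions are. For fixed $L_1>L_2$, no learner can satisfy them on the whole class in a form that yields a uniform polynomial bound.

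## The Window-Splitting Algorithm

An evaluation at $q$ confines $d(q,x^*)$ to a *window*, meaning an interval $[\omega,\kappa\omega]$. Algorithm 1 keeps all consistent candidates and selects the query whose fullest window is smallest. This is the halving strategy of query learning (see Hegedűs 1995). The work lies in proving that a good query always exists.

**Algorithm 1** Window splitting

**Input:** distance estimate $g$; distortion $\kappa$.

**Procedure:**

1. Let $V=X$.
2. While $V\ne\emptyset$:
   - Choose $q\in X$ minimizing $\max_{\omega\ge0}\#\{x\in V\setminus\{q\}:\omega\le d(q,x)\le\kappa\omega\}$.
   - Evaluate $g(q)$.
   - Let $V=\{x\in V\setminus\{q\}:g(q)/\kappa\le d(q,x)\le g(q)\}$.
3. Return the best evaluated solution.

Definition 3 describes the only obstacle to progress.

**DEFINITION 3** (Opaque Distribution)
*A distribution $\mu$ on $X$ is $(\kappa,p)$-opaque if every point has mass at most $p$, and every $q\in X$ has a window that contains $d(q,x)$ with $\mu$-probability at least $1-p$.*

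**LEMMA 1**
*If no distribution is $(\kappa(1+1/n)^{1/\beta},p)$-opaque, then $N(n,\kappa)=O(\kappa^\beta n^{\beta+2}/p)$. A deterministic algorithm achieves this bound.*

To rule out opaque distributions, we generate a random query from a random candidate. Similar coordinatewise constructions underlie the couplings of Marton (1986) and the localization schemes of Chen and Eldan (2022). A *channel* $W$ maps a bit to a random bit. We write $vW$ for the probability of output 1 on a Bernoulli$(v)$ input, and $I_W(v)$ for the mutual information between input and output.

**DEFINITION 4** (Matched Experiments)
*An experiment for $\mu$ draws $U\sim\mu$ and then, for $i=1,\dots,n$, draws $Q_i\sim W_i(\cdot\mid U_i)$. The channel $W_i$ may depend on $Q_{<i}$. Define the following functions of $Q_{<i}$:*
$$b_i=\Pr(U_i=1\mid Q_{<i}),\qquad w_i=b_iW_i,\qquad I_i=I_{W_i}(b_i),$$
$$d_i=\Pr(Q_i\ne U_i\mid Q_{<i}),\qquad \tau_i=W_i(1|1)-W_i(1|0).$$
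*A second experiment for $\mu$, denoted with primes, is matched to the first if $w'_i=w_i$ for every prefix of positive probability.*

Matched experiments give $Q$ the same law. We realize them with a common $Q$, and with $U,U'$ independent given $Q$. We want $Q$ to be near $U$ and far from $U'$, while carrying little information about either. Lemma 2 turns an information bound into a statement about mass. For random variables, $o(n)$ is meant in probability.

**LEMMA 2**
*The following hold for any sequence of experiments with $n\to\infty$.*

*(a) If the $c_i$ are uniformly bounded functions of $Q_{<i}$ that vanish when $|\tau_i|<n^{-1/4}$, then $\sum_ic_i(U_i-b_i)=o(n)$.*

*(b) Fix $L,\gamma>0$. If sets $F_q\subseteq X$ satisfy $\mu(F_q)\le e^{-(L+\gamma)n}$ for all $q$, then $\Pr(U\in F_Q\text{ and }\sum_iI_i\le Ln)\to0$.*

The difficulty is that $b_i$ and $b_i'$ drift apart when $\mu$ is not a product distribution. The construction loses when the far candidate becomes more predictable than the near one. We prevent this by placing an erasure channel between the two experiments.

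**DEFINITION 5** (Strong and Weak Channels)
*A channel $W$ is $t$-strong at $b$ if $D(vW\|bW)\ge tD(v\|b)$ for all $v\in[0,1]$. It is $t$-weak at $b$ if the reverse inequality holds for all $v$.*

**LEMMA 3**
*Let $0<t\le1$, and consider two experiments for $\mu$. If every $W_i$ is $t$-strong at $b_i$ and every $W_i'$ is $t$-weak at $b_i'$, then $\sum_i\mathbb Eh(b_i)\le\sum_i\mathbb Eh(b_i')$.*

The proof adapts the hybrid argument for less noisy channels (Körner and Marton 1977; Polyanskiy and Wu 2017). Here both experiments are adaptive, and the comparison is required only at the current posterior. Theorem 2 is thereby reduced to a statement about one coordinate.

**LEMMA 4**
*For every sufficiently large $\kappa$ there are $c,t\in(0,1)$, with $t\ln2\le E(\kappa)$, such that the following holds. For all $b,b'\in[0,1]$ there are channels $W,W'$ with $bW=b'W'$ which satisfy, in the notation of Definition 4:*

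*(i) $W$ is $t$-strong at $b$, and $W'$ is $t$-weak at $b'$;*

*(ii) $d'\ge\kappa d$ and $|\tau|\ge1/2$, and $|\tau'|\ge1/2$ whenever $d>0$;*

*(iii) $I_W(b)+c\,(h(b')-h(b))\le E(\kappa)$.*

## Conclusion

This paper studies the unconditional cost of optimizing Local Lipschitz functions on the Boolean cube. A landscape with one decoy funnel gives the exact exponential rate for large distortion and the exact leading constant for small distortion. The class is solvable with polynomially many evaluations only when $\kappa-1=O(\sqrt{(\ln n)/n})$.

We conjecture that the base is $B(\kappa)$ for every $\kappa>1$. We have not proved this equality below $\kappa_0$, and we have not computed $\kappa_0$. It also remains open whether polynomial running time is possible throughout the range of Corollary 1.

## Appendix

### Properties of the Exponent

For $\lambda>0$ put $y=e^{2\lambda}$, $z=e^{-\eta\lambda}$, and
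$$a=\frac{1-z}{1+y-2z},\qquad \varphi(\lambda)=\ln\frac{1+y-2z}{y-z^2}=\ln\Big(1+\frac{(1-z)^2}{y-z^2}\Big).$$
Substituting $u=e^\lambda$ gives $E(\kappa)=\max_\lambda\varphi(\lambda)$.

We have $0<\varphi(\lambda)\le\eta^2\lambda^2/(e^{2\lambda}-1)$. Hence the maximum is attained, is continuous in $\kappa$, and is at most $c_*\eta^2$. At the $\lambda$ defining $c_*$ we have $\varphi=c_*\eta^2-O(\eta^3)$. Since $\varphi$ decreases in $z$ for fixed $y$, the function $E$ increases in $\kappa$.

For bits $q,x$ let $M(q,x)=e^{\lambda(q+x-\kappa|q-x|)}$. Thus $M(0,0)=1$, $M(1,1)=y$, and the other two entries equal $z$. With $\pi=\mathrm{Bernoulli}(a)$, direct substitution gives
$$\sum_x\pi(x)M(q,x)=e^{-\varphi(\lambda)}\qquad\text{for }q=0,1.\tag{1}$$

### Proof of Theorem 1

Choose $\lambda$ maximizing $\varphi$, and draw $x^*\sim\pi^n$. Let $f=L_2g^\beta$, where $g(x)=\min\{|x|+|x^*|,\kappa d(x,x^*)\}$. This function belongs to the class because $d(x,x^*)\le|x|+|x^*|$.

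Call $q$ *revealing* if $\kappa d(q,x^*)\le|q|+|x^*|$. By Markov's inequality and (1), a fixed $q$ is revealing with probability at most
$$\mathbb E\prod_iM(q_i,x_i^*)=B(\kappa)^{-n}.$$

Take an algorithm with budget $N$, and fix its random choices so that it succeeds with probability at least $1/2$ over $x^*$. For each $k\in\{0,\dots,n\}$, list the at most $N$ queries that it makes when every answer is $L_2(|q|+k)^\beta$. The true run follows the list for $k=|x^*|$ up to and including its first revealing query. Since $x^*$ is itself revealing, success requires a revealing string in one of these fixed lists. Therefore $(n+1)N\,B(\kappa)^{-n}\ge1/2$. ∎

### Proof of Lemma 1

Let $\tilde\kappa=\kappa(1+1/n)^{1/\beta}$. One evaluation locates $f(x^*)$ in an interval of length $L_1n^\beta$. A grid of $O(\kappa^\beta n^{\beta+1})$ guesses therefore contains some $f_0\in[f(x^*)-L_2/n,\,f(x^*)]$. For this guess, $g=((f-f_0)/L_2)^{1/\beta}$ satisfies $d(q,x^*)\le g(q)\le\tilde\kappa d(q,x^*)$ at every $q\ne x^*$. Algorithm 1 with distortion $\tilde\kappa$ then keeps $x^*$ in $V$ until it is evaluated.

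Run the algorithm for every guess, abandoning a run if $f-f_0$ is ever negative. While $\#V\ge1/p$, the uniform distribution on $V$ has point masses at most $p$ and is not opaque. The selected query therefore shrinks $V$ by a factor $1-p$, whatever the answer. Afterwards each step removes at least one candidate, since choosing $q\in V$ would do so. Each run takes $O(n/p)$ evaluations. ∎

### Proof of Lemma 2

(a) Since $W_i(1|U_i)=w_i+\tau_i(U_i-b_i)$, we have
$$\tau_i(U_i-b_i)=(Q_i-w_i)-(Q_i-W_i(1|U_i)).$$
The first term on the right is a martingale difference for the filtration generated by $Q$. The second is a martingale difference for the filtration that also contains $U$ from the start. Multiply by $c_i/\tau_i=O(n^{1/4})$, read as zero when $c_i=0$, and sum. Both resulting martingales have variance $O(n^{3/2})$.

(b) Consider
$$\iota=\ln\frac{\Pr(Q\mid U)}{\Pr(Q)}=\sum_i\ln W_i(Q_i|U_i)-\sum_i\ln\Pr(Q_i\mid Q_{<i}).$$
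The terms of the first sum have mean $-h(W_i(1|U_i))$ given $(U,Q_{<i})$. Those of the second have mean $-h(w_i)$ given $Q_{<i}$. All have bounded second moments. Hence
$$\iota=\sum_iI_i-\sum_ic_i(U_i-b_i)+o(n),\qquad c_i=h(W_i(1|1))-h(W_i(1|0)).$$
Steps with $|\tau_i|<n^{-1/4}$ have $c_i=o(1)$ uniformly, and (a) handles the others. So $\iota=\sum_iI_i+o(n)$. Finally,
$$\Pr\big(U\in F_Q,\ \iota\le(L+\gamma/2)n\big)\le e^{(L+\gamma/2)n}\max_q\mu(F_q)\to0.\qquad∎$$

### Proof of Lemma 3

Let $Y$ reveal each bit of $U$ independently with probability $t$, and erase it otherwise. Take $Y$ independent of $Q$ given $U$. Define
$$H_j=I(U;Q_{\le j},Y_{>j}),\qquad v_j=\Pr(U_j=1\mid Q_{<j},Y_{>j}).$$
The chain rule gives $H_j-H_{j-1}=\mathbb E[I_{W_j}(v_j)-t\,h(v_j)]$. Given $Q_{<j}$, the channel $W_j$ is fixed and $v_j$ has mean $b_j$. Consequently
$$\mathbb EI_{W_j}(v_j)=\mathbb E[I_j-D(v_jW_j\|b_jW_j)],\qquad \mathbb Eh(v_j)=\mathbb E[h(b_j)-D(v_j\|b_j)].$$
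Summing over $j$, with $H_n=\sum_j\mathbb EI_j$ and $H_0=I(U;Y)$, yields
$$I(U;Y)=t\sum_j\mathbb Eh(b_j)+\sum_j\mathbb E\big[D(v_jW_j\|b_jW_j)-tD(v_j\|b_j)\big].$$
The left side depends only on $\mu$ and $t$. The last sum is nonnegative for the first experiment and nonpositive for the second. ∎

### Proof of Lemma 4

In this proof, asymptotic notation refers to $\kappa\to\infty$ and is uniform in all other variables. Put $m=(\ln\kappa)/\kappa$ and $t=1-1.5m$.

**Constants.** Let $\Lambda$ be the interval of $\lambda$ on which $1/e\le\kappa z\le e$. Let
$$\ell(\lambda)=\ln\frac{1-a}{a}=\ln\frac{y-z}{1-z}.$$
On $\Lambda$, each of $\lambda$, $1-2a$, $\ell/2$ and $\ln2-\varphi$ equals $(1+o(1))m$. Differentiation gives $\ell'=O(1)$ and
$$\varphi'=\frac{2y+2\eta z}{1+y-2z}-\frac{2y+2\eta z^2}{y-z^2}=\kappa z-1+o(1),$$
$$\varphi''=-(1+o(1))\kappa^2z+O(1)\le-\kappa/4.$$
Thus $\varphi'$ vanishes at some $\lambda_*\in\Lambda$. Set $c=\lambda_*/\ell(\lambda_*)=1/2+o(1)$. On $\Lambda$ we have $\lambda-c\ell(\lambda)=O(|\lambda-\lambda_*|)$ and $\varphi(\lambda)\le\varphi(\lambda_*)-\kappa(\lambda-\lambda_*)^2/8$. Therefore
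$$\varphi(\lambda)+(\lambda-c\ell(\lambda))^2\le\varphi(\lambda_*)\le E(\kappa).\tag{2}$$
Moreover $E(\kappa)\ge\ln2-(1+o(1))m\ge t\ln2$, because $1.5\ln2>1$.

**Biased inputs.** Suppose that $b$ or $b'$ differs from $1/2$ by more than $m^{1/3}$. Let $W$ be the identity, and let $W'$ output an independent Bernoulli$(b)$ bit. Then (i) holds, and (ii) holds with $d=0$. The left side of (iii) is
$$(1-c)h(b)+ch(b')\le\ln2-\Omega(m^{2/3})\le E(\kappa).$$

**Channels for the remaining inputs.** Now $b,b'=1/2+o(1)$. By complementing all input and output bits, assume $b+b'\le1$. For $\lambda\in\Lambda$ let
$$W(q|x)=\pi(q)M(q,x)e^{\varphi(\lambda)}.$$
By (1) and the symmetry of $M$, this is a channel with $aW=a$. Both of its error probabilities are $(1+o(1))z$. Hence $d=(1+o(1))z$, and $w=bW$ satisfies $w=b+o(m)$.

Put $r=1-b'-w$, so that $-o(m)\le r\le o(1)$. Define
$$\sigma=0.8m,\qquad u_1=\frac{\max\{\sigma-r,0\}^2}{4\sigma},\qquad u_0=r+u_1.$$
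If $r<\sigma$, then $u_0=(\sigma+r)^2/(4\sigma)$. In all cases $u_0,u_1\ge0$ and $(\sqrt{u_0}+\sqrt{u_1})^2\ge\sigma$.

Let $W'(0|0)=\epsilon_0=u_0/(1-b')$ and $W'(1|1)=\epsilon_1=u_1/b'$. Then $b'W'=w$, and
$$d'=1-u_0-u_1=b'+w-2u_1=1-o(1).$$
As $\lambda$ crosses $\Lambda$, the quantity $\kappa d$ passes from $e+o(1)$ to $1/e+o(1)$. By continuity we can fix $\lambda$ with $d'=\kappa d$. This gives (ii), and it forces $z=(1+o(1))/\kappa$.

**Proof of (i).** For a channel $W$, Taylor's formula gives
$$D(vW\|bW)=\int|v-\alpha|\,J_W(\alpha)\,d\alpha,\qquad J_W(\alpha)=\frac{\tau^2}{(\alpha W)(1-\alpha W)},$$
where the integral is over the interval between $v$ and $b$. The identity channel has $J(\alpha)=1/(\alpha(1-\alpha))$.

For $W'$, put $A_x=\epsilon_x(1-\epsilon_x)=(2+o(1))u_x$. The variance of its output is
$$\tau'^2\alpha(1-\alpha)+(1-\alpha)A_0+\alpha A_1\ \ge\ \alpha(1-\alpha)\big[\tau'^2+(\sqrt{A_0}+\sqrt{A_1})^2\big],$$
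by Cauchy–Schwarz. Hence $J_{W'}/J\le1/(1+(1.6-o(1))m)\le t$, and $W'$ is $t$-weak.

For $W$, there is $\zeta=(1+o(1))/\kappa$ with $J_W(\alpha)\ge1/((\alpha+\zeta)(1-\alpha+\zeta))$. Therefore
$$1-\frac{J_W(\alpha)}{J(\alpha)}\le\Delta(\alpha):=\frac{\zeta}{\alpha+\zeta}+\frac{\zeta}{1-\alpha+\zeta}.$$
Take $v<b$; the other case is symmetric. Let $\alpha_0=(\ln\kappa)^{-1/2}$. On $[\alpha_0,b]$ we have $\Delta=o(m)$, which settles the case $v\ge\alpha_0$. If $v<\alpha_0$, then $D(v\|b)=\ln2+o(1)$, and the interval $[v,\alpha_0]$ contributes at most
$$\int_0^{\alpha_0}\frac{\Delta(\alpha)}{1-\alpha}\,d\alpha\le(1+o(1))m$$
to $D(v\|b)-D(vW\|bW)$. Since $1/\ln2<1.5$, the channel $W$ is $t$-strong at $b$. This used only $b=1/2+o(1)$, so $W$ is also $t$-strong at $a$.

**Proof of (iii).** Take the expectation of $\ln(W(q|x)/\pi(q))$ under a Bernoulli$(b)$ input. This gives
$$I_W(b)+D(w\|a)=\varphi(\lambda)+\lambda(w+b-\kappa d)=\varphi(\lambda)+\lambda(b-b')+2\lambda u_1.$$
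Also $h(v)=h(a)+\ell\cdot(v-a)-D(v\|a)$ for every $v$. The left side of (iii) therefore equals
$$\varphi(\lambda)+(\lambda-c\ell)(b-b')+2\lambda u_1-\big[D(w\|a)-cD(b\|a)+cD(b'\|a)\big].\tag{3}$$
We know that $D(w\|a)\ge tD(b\|a)$. By Pinsker's inequality, the bracket is at least
$$(\tfrac12-o(1))(b-b')^2+(\tfrac12-o(1))(b+b'-2a)^2.\tag{4}$$
Subtracting the first term of (4) from $(\lambda-c\ell)(b-b')$ leaves at most $(\lambda-c\ell)^2$.

The second term of (4) is at least $2\lambda u_1$. This is clear if $u_1=0$. Otherwise write $r=\xi m$, with $-o(1)\le\xi<0.8$. Then $b+b'-2a=(1-\xi+o(1))m$ and $1-\xi>0.2$, while
$$2\lambda u_1=(1+o(1))\frac{(0.8-\xi)^2}{1.6}\,m^2\le(0.4+o(1))(1-\xi)^2m^2.$$
Thus (3) is at most $\varphi(\lambda)+(\lambda-c\ell)^2$, and (2) completes the proof. ∎

### Proof of Theorem 2

Let $\kappa_0$ be the threshold in Lemma 4. Fix $\kappa'>\kappa\ge\kappa_0$ and $\gamma>0$, and put $E'=E(\kappa')$. We show that, for large $n$, no distribution is $(\kappa,p)$-opaque with $p=e^{-(E'+4\gamma)n}$. Since $\kappa,\kappa',\gamma$ are arbitrary and $E$ is continuous, Lemma 1 then gives the upper bound. Theorem 1 gives the lower bound.

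Suppose that such a $\mu$ exists for infinitely many $n$. Choose $0<\gamma_1<1/2$ with $h(\gamma_1)\le\gamma$. Let $F_q$ consist of the points whose distance to $q$ is outside the window of $q$ or is at most $\gamma_1n$. For large $n$,
$$\mu(F_q)\le p(1+e^{\gamma n})\le e^{-(E'+2\gamma)n}.$$

Construct matched experiments recursively, applying Lemma 4 with distortion $\kappa'$ to $(b_i,b_i')$ at each step. Summing (iii) and using Lemma 3 gives $\mathbb E\sum_iI_i\le E'n$. By Markov's inequality, $\sum_iI_i\le(E'+\gamma)n$ with probability at least $\gamma/(E'+\gamma)$. Weakness at $v=0$ and $v=1$ gives $I_i'\le t\,h(b_i')\le E'$ at every step.

By Lemma 2(b), with probability bounded away from zero, neither $U$ nor $U'$ lies in $F_Q$. On this event,
$$d(Q,U')\le\kappa\,d(Q,U)\qquad\text{and}\qquad d(Q,U)>\gamma_1n.\tag{5}$$

Given $(U,Q_{<i})$, the indicator of $Q_i\ne U_i$ has mean $d_i+c_i(U_i-b_i)$, where $c_i$ depends only on $Q_{<i}$ and $|c_i|\le1$. Martingale concentration and Lemma 2(a) give $d(Q,U)=\sum_id_i+o(n)$. The same argument applies to the second experiment on the steps with $d_i>0$. By (ii),
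$$d(Q,U')\ge\sum_{i:\,d_i>0}d_i'-o(n)\ge\kappa'\,d(Q,U)-o(n).$$
This contradicts (5). ∎

### Proof of Theorem 3

Fix a small $\eta$. Put $\theta=\eta(1+20\eta)$ and $L=c_*\theta^2+9\theta^3$. By Lemma 1 and the expansion of $E$, it suffices to rule out $(1+\eta,e^{-(L+2\eta^3)n})$-opaque distributions for large $n$. Suppose that they exist for infinitely many $n$.

**Removing correlations.** We use the pinning argument (Montanari 2008; Raghavendra and Tan 2012). Let $k=\lceil\sqrt n\rceil$, and reveal the bits of $U\sim\mu$ at independent uniform positions. Each revelation reduces the conditional entropy of the bit at a fresh position by the conditional mutual information between the bits at two fresh positions. So after some number $j<k$ of revelations, that mutual information is at most $(\ln2)/k$.

Given the positions, outcomes of probability below $2^{-k-1}$ have total probability at most $1/4$. By the inequalities of Markov and Pinsker, there is therefore an event of mass at least $2^{-k-1}$ conditional on which $\sum_{i,j}|\mathrm{Cov}(U_i,U_j)|=o(n^2)$. Replace $\mu$ by this conditional distribution, which is $(1+\eta,e^{-(L+\eta^3)n})$-opaque for large $n$.

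Complement coordinates so that $a_i=\mathbb EU_i\le1/2$. For bounded deterministic $c_i$, Chebyshev's inequality gives
$$\sum_ic_i(U_i-a_i)=o(n).\tag{6}$$
Put $g_i=a_i(1-a_i)$ and $G=\sum_ig_i$, so that $\sum_ia_i\le2G$. The entropy of $\mu$ is at least $Ln$ and at most $\sum_ih(a_i)$. Since $h(2\eta^3)<L$, it follows that $G\ge\eta^3n$.

**Parameters.** For $v\ge-1$ define
$$\chi(v)=\frac{(1+v)\ln(1+v)-v}{v^2}=\int_0^1\frac{1-\alpha}{1+\alpha v}\,d\alpha.$$
This function is decreasing, with $\chi(-1)=1$ and $\chi(0)=1/2$. It is 1-Lipschitz on $[-1/2,\infty)$.

If $a_i<\eta^5$, set $s_i=s_i'=0$. These coordinates contribute at most $\eta^2G$ to $G$. Call the others *active*, and set
$$s_i'=\begin{cases}\theta/2,&g_i\ge\theta,\\ \min\{g_i,\,0.4\theta\},&g_i<\theta,\end{cases}\qquad s_i=\theta-s_i'.$$
Omitting the index, we have $s'\le g$, and we claim that
$$s^2\chi(s/g)\le c_*\theta^2,\qquad s'^2\chi(-s'/g)\le c_*\theta^2.\tag{7}$$
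Recall that $c_*>0.16$. If $g\ge\theta$, both claims follow from $\chi(-1/2)/4<0.154$. If $g<\theta$, the second follows from $s'\le0.4\theta$. For the first, the case $0.4\theta\le g<\theta$ follows from $0.36\,\chi(0.6)<0.153$. If $g<0.4\theta$, put $2\lambda=\ln(\theta/g)$. Then
$$s^2\chi(s/g)=2\lambda g\theta-g^2(e^{2\lambda}-1)\le2\lambda g\theta-\lambda^2g^2/c_*\le c_*\theta^2.$$

**The experiments.** Let
$$W_i(1|x)=a_i+s_i(x-a_i),\qquad W_i'(1|x)=w_i-(1-\theta)s_i'(x-b_i').$$
We have $w_i\ge(1-\theta)a_i$ and $1-w_i\ge(1-\theta)(1-a_i)$. So $W_i'$ is a valid channel, and the experiments are matched.

Consider an active coordinate, and put $\bar a=1-a$ and $v=s/g$. Expanding the mutual information over the four input-output pairs gives
$$I_W(a)=s^2\big[\bar a^2\chi(\bar a^2v)+a^2\chi(a^2v)+2g\chi(-s)\big]\le s^2(\chi(v)+8s).$$
Here the three weights sum to one, and we used the Lipschitz bound with $(1-\bar a^2)v\le4s$, $a^2v\le s$ and $2g(v+s)\le3s$.

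For the second experiment, apply the identity
$$D(w+\delta\|w)=\frac{\delta^2}{w}\chi\Big(\frac\delta w\Big)+\frac{\delta^2}{1-w}\chi\Big(\frac{-\delta}{1-w}\Big)$$
with $\delta=-(1-\theta)s'(x-b')$. Averaging over $x$ gives
$$I'\le s'^2\chi(-s'/g)\,b'(1-b')/g.$$

Thus $I_i$ is bounded by a fixed concave function of $b_i$, and $I_i'$ by a fixed concave function of $b_i'$. By (7), both functions are at most $c_*\theta^2+8\theta^3$ at $a_i$. Bound each function by its tangent at $a_i$. For fixed $\eta$, the tangent slopes are bounded on active coordinates, and $|\tau_i|,|\tau_i'|$ are bounded away from zero there. By (6) and Lemma 2(a), the linear terms sum to $o(n)$. Inactive coordinates carry no information. Hence $\sum_iI_i$ and $\sum_iI_i'$ are both at most $Ln$, with probability tending to one.

Let $U^\circ\sim\mu$ be independent of $Q$, and let $T=T(Q)\in X$ be any function of $Q$. By Lemma 2(b) and opacity, the distances from $T$ to $U$, $U'$ and $U^\circ$ all lie in the window of $T$ with probability tending to one. So any two $S,S'$ of these three strings satisfy
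$$\mathbb E\,d(T,S')\le(1+\eta)\,\mathbb E\,d(T,S)+o(n).\tag{8}$$

**The posteriors move little.** Let $T$ be either $\{i:b_i-a_i>\eta\}$ or $\{i:b_i-a_i<-\eta\}$. Put $A=\mathbb E\sum_{i\in T}|b_i-a_i|$, so that $A\ge\eta\,\mathbb E|T|$. Whether $i\in T$ is determined by $Q_{<i}$. Using $d(T,U)=|T|+|U|-2|T\cap U|$ and (8), we obtain
$$2A=|\mathbb E\,d(T,U)-\mathbb E\,d(T,U^\circ)|\le\eta(2G+\mathbb E|T|)+o(n).$$
Therefore $A\le2\eta G+o(n)$ for both choices of $T$. Since $\mathbb E|b_i-a_i|\le2a_i$, deviations of size at most $\eta$ contribute at most $4\eta G$ to the total variance. We conclude that
$$\sum_i\mathrm{Var}(b_i)\le8\eta G+o(n).$$
The same argument gives the same bound for $b_i'$.

**The contradiction.** The definitions of the channels give
$$\mathbb E\,d(Q,U)=2\sum_ig_i(1-s_i),$$
$$\mathbb E\,d(Q,U')=2\sum_i\big[g_i+(1-\theta)s_i'(g_i-\mathrm{Var}(b_i'))-s_i\mathrm{Cov}(b_i,b_i')\big].$$
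The second quantity exceeds the first by at least
$$2\theta G\big[(1-\theta)(1-\eta^2)-16\eta\big]-o(n)=2\eta G\big(1+3\eta-O(\eta^2)\big)-o(n).$$
But (8) with $T=Q$ bounds this excess by $2\eta G+o(n)$. Since $G\ge\eta^3n$, this is a contradiction for small $\eta$. ∎

### Proof of Theorem 4

Exhaustive search suffices when $n$ is bounded or $\eta\ge1/40$. By Lemma 1 and the expansion of $E$, it remains to rule out $(1+\eta,p)$-opaque distributions for $\eta<1/20$ and some $p=n^{-O(1)}e^{-200\eta^2n}<1/2$.

Suppose that $\mu$ is one. Say that $q$ *separates* two points if one of their distances to $q$ exceeds $\kappa$ times the other. By opacity, each $q$ separates independent $x,x'\sim\mu$ with probability at most $2p$.

Let $R\ge1$ be the least radius of a ball of mass at least $1/2$, and translate its center to $0$. With probability at least $1/4$, we have $|x|\le R$ and $d(x,x')\ge R$. Fix such a pair. If $|x'|>2R$, then $q=0$ separates it.

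Otherwise $d(x,x')\le3R$. Draw the bits of $q$ independently with bias $\rho=R/(2n)$. By Markov's inequality, with probability at least $1/2$, the coordinates where $x$ and $x'$ agree contribute at most $3R$ to their distances from $q$. The smaller distance is then below $5R$, so a difference exceeding $5\eta R$ is enough for separation.

Let $S$ be the larger of $x\setminus x'$ and $x'\setminus x$, and let $s=|S|\ge R/2$. Given the bits of $q$ outside $S$, the signed difference of the distances is a constant plus or minus $2|q\cap S|$. Its absolute value therefore exceeds $5\eta R$ for at least one of the two values
$$|q\cap S|=\lfloor\rho s\rfloor\qquad\text{and}\qquad|q\cap S|=\lfloor\rho s\rfloor+\lfloor5\eta R\rfloor+1\le s.$$
An integer value $j$ has probability at least $e^{-sD(j/s\|\rho)}/(s+1)$. At the real values $j=\rho s$ and $j=\rho s+5\eta R$,
$$sD(j/s\|\rho)\le\frac{25\eta^2R^2}{s\rho(1-\rho)}\le200\eta^2n.$$
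Moving $j$ by at most one changes the left side by $O(\ln n)$.

Now choose $q=0$ or the random $q$ with equal probability. By averaging, some fixed query separates $x,x'$ with probability at least $p_0=n^{-O(1)}e^{-200\eta^2n}$. Taking $p=p_0/3$ gives a contradiction. ∎
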